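# Arbitrarily fast rates in the CLT for linear spectral statistics of white complex sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_n=n^{-1}X_nX_n^*$, where $X_n$ is $p\times n$ and $p/n\to y\in(0,1)$. The entries are i.i.d., complex and standardized, with $\mathbb Ex_{ij}^2=0$ and all moments finite. Cui, Liu, Hu and Bai state the Kolmogorov rate $O(n^{-1/2+\kappa})$ for linear spectral statistics with nonanalytic test functions. We show that no power of $n$ is a lower bound for all such functions. For each $A$ we construct a fixed smooth test function whose rate is $O(n^{-A})$ under every entry law above, including discrete laws. For Gaussian entries and any $\varepsilon>0$, a single function attains $\exp(-n/(\log n)^{1+\varepsilon})$. The examples are Hilbert transforms of functions supported inside the bulk. For Gaussian entries we also prove a converse. Up to additive constants, such transforms are the only smooth test functions with rate $o(n^{-2})$ throughout an interval of ratios $y$. For a nonconstant analytic function, the distance is at least of order $n^{-2}$ outside a discrete set of ratios.

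## 1. Introduction

### 1.1. Main results

Central limit theorems (CLTs) for linear spectral statistics (LSSs) calibrate many high-dimensional tests, so it matters how quickly the Gaussian limit is reached. Cui et al. (2026) extend the rate $O(n^{-1/2+\kappa})$ from analytic to $C^3$ test functions. In related Hermitian models the best rate is about $n^{-1}$, and this is sharp for typical test functions.

We ask how far the rate can be improved by the choice of test function, keeping the normalization of Cui et al. The answer turns on the step they take, from analytic to nonanalytic functions.

Let $X_n=(x_{ij})$ be $p\times n$ and $B_n=n^{-1}X_nX_n^*$, so the population covariance is the identity. Let $F^y$ be the Marčenko–Pastur law, with support $[a_y,b_y]=[(1-\sqrt y)^2,(1+\sqrt y)^2]$. For real $f$ and $y_n=p/n$, put
$$G_n(f)=\operatorname{tr}f(B_n)-p\int f\,dF^{y_n},\qquad c_k=\frac2\pi\int_0^\pi f(1+y_n+2\sqrt{y_n}\cos\theta)\cos k\theta\,d\theta .$$
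In this model, the mean and variance in Theorem 1.2(ii) of Cui et al. (2026) take the usual real form
$$\mu_n(f)=\frac{\beta_x}2c_2,\qquad \sigma_n^2(f)=\frac14\sum_{k\ge1}kc_k^2+\frac{\beta_x}4c_1^2,\qquad \beta_x=\mathbb E|x_{11}|^4-2 .$$
With $Z$ standard normal, the quantity of interest is
$$\Delta_n(f)=\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{G_n(f)-\mu_n(f)}{\sigma_n(f)}\le x\Big)-\mathbb P(Z\le x)\Big| .$$

**Assumption 1.** The $x_{ij}$ are i.i.d. with a fixed law $\mu$ on $\mathbb C$ that has all moments, and $\mathbb Ex_{ij}=\mathbb Ex_{ij}^2=0$, $\mathbb E|x_{ij}|^2=1$.

**Assumption 2.** $y_n\to y\in(0,1)$.

**Assumption 3.** For a real, nonzero $g\in C_c^\infty((a_y,b_y))$ that does not depend on $n$,
$$f(x)=\mathcal Hg(x):=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(u)}{x-u}\,du .$$

**Assumption 4.** The $x_{ij}$ are i.i.d. standard complex Gaussian.

**Theorem 1.1.** *Let Assumptions 2–4 hold.*

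*(i) $\Delta_n(f)=O(n^{-A})$ for every $A>0$.*

*(ii) Suppose that $\|g^{(k)}\|_\infty\le K^kk!\,\ell_k^k$ for all $k\ge1$, where $\ell_k$ is nondecreasing and $1\le\ell_k\le k$. Put $m_n=\max\{k:k\ell_k\le n\}$. Then $\Delta_n(f)=O(e^{-cm_n})$ for some $c>0$.*

*In particular, for each $\varepsilon>0$, every open subinterval of $(a_y,b_y)$ supports a function $g$ for which*
$$\Delta_n(\mathcal Hg)=O\big(\exp(-n/(\log n)^{1+\varepsilon})\big).$$

**Theorem 1.2.** *For every $A>0$ there is an integer $D\ge2$, depending only on $A$, with the following property. If Assumptions 1–3 hold and*
$$\int x^jg(x)\,dx=0\qquad(0\le j<D),\tag{1.1}$$
*then $\Delta_n(f)=O(n^{-A})$.*

**Remark 1.1.** The $D$-th derivative of any bump function satisfies (1.1). The same $f$ then serves all entry laws in Assumption 1, such as the uniform law on $\{\pm1,\pm i\}$. It also serves all ratios whose open bulk contains the support of $g$.

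The last theorem is the lower bound.

**Theorem 1.3.** *Let Assumption 4 hold, let $Y\subset(0,1)$ be an open interval, and put $\mathcal U=\bigcup_{y\in Y}(a_y,b_y)$. Let $f$ be a real Borel function that is $C^\infty$ on $\mathcal U$ and nonconstant on $[a_y,b_y]$ for each $y\in Y$. Exactly one of the following holds.*

*(i) On $\mathcal U$ we have $f=\mathcal Hg+\mathrm{const}$, with $g$ as in Assumption 3 for every $y\in Y$. Moreover, $\Delta_n(f)=O(n^{-A})$ for every $A$ whenever $y_n\to y\in Y$.*

*(ii) There is a nonempty open set $Y'\subset Y$ such that $\liminf_n n^2\Delta_n(f)>0$ whenever $y_n\to y\in Y'$.*

*If $f$ is analytic on $\mathcal U$, then (ii) holds with $Y\setminus Y'$ discrete in $Y$.*

**Remark 1.2.** We do not treat real entries or general population covariances. We also do not know whether a fixed $f$ can have rate $e^{-cn}$.

### 1.2. Literature review

The CLT for analytic test functions is due to Bai and Silverstein (2004). Nonanalytic functions were treated by Bai et al. (2010) and Najim and Yao (2016), among others. Cui et al. (2025) obtained the rate $O(n^{-1/2+\kappa})$ for analytic functions, and Cui et al. (2026) pass to $C^3$ by Bernstein approximation. Our proofs use no result from these last two papers.

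Chatterjee (2009) gave total variation bounds for Wishart matrices, and Berezin and Bufetov (2021) gave Kolmogorov bounds for the classical unitary ensembles. For $\beta$-ensembles, the work of Lambert et al. (2019) and Angst et al. (2024) leads to the optimal general rate $n^{-1}$. For Wigner matrices, Bao and He (2023) proved the rates $n^{-1/2+\kappa}$ and $n^{-1+\kappa}$, with lower bounds when the leading coefficient of the third cumulant is nonzero. Higher cumulants are studied by Bao and George (2024) and Erdős and Kolupaiev (2026).

Much faster rates hold for Haar matrices on the compact groups (Johansson, 1997; Courteaut et al., 2022), whose spectra have no soft edge. For sample covariance matrices, we know of no earlier fixed test functions with rates of arbitrarily high order.

### 1.3. Organization

Section 2 describes the test functions. Sections 3, 4 and 5 prove the three theorems in order. Section 6 contains auxiliary lemmas, and the Appendix proves Proposition 4.1.

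### 1.4. Notation and conventions

Positive constants $K,c$ do not depend on $n$ and may change from line to line. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-A})$ for every $A$. We write $\xi\prec\alpha$ if $\|\xi\|_{L^k}=O(n^\delta\alpha)$ for all $k$ and all $\delta>0$.

Divided differences are denoted by $f[x,x']$, and $[F]_+$ is the polynomial part of a Laurent series at infinity. Throughout, $S=G_n(f)$ and $\phi(t)=\mathbb Ee^{itS}$. Partial derivatives of a function of a matrix are taken in the real and imaginary parts of its entries.

### 1.5. Contribution and proof strategy

*Gaussian entries.* In the formal genus expansion of a Hermitian matrix model, the higher terms depend only on data at the spectral edges (Ambjørn et al., 1993). This suggests choosing a perturbation that the edges do not feel. Lemma 3.2 makes the idea rigorous at finite $n$. It is a version, with an explicit remainder, of the *linear loop equation* of Borot et al. (2015).

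The remainder is an average of an inverse characteristic polynomial, a type of quantity studied by Baik et al. (2003). We bound it by a distance to polynomials and an almost analytic extension. The latter step is in the spirit of McLaughlin and Miller (2008).

*General entries.* Under (1.1), the Gaussian statistic is nearly independent of the first $D$ traces of powers of $B_n$. This removes the low-order effects of the entry law. Large frequencies are handled by repeated differencing, as in Götze (1979) and Sah and Sawhney (2022).

*Lower bound.* The usual loop equations (see Borot and Guionnet, 2013) give the leading terms of the first, third and fourth cumulants. These vanish on an interval of ratios only for Hilbert transforms of the above kind.

## 2. Hilbert transforms as test functions

Fix a ratio $y$ and write $a=a_y$, $b=b_y$. Set
$$x_\theta=1+y+2\sqrt y\cos\theta,\qquad V(x)=x-(1-y)\log x,\qquad R(z)=\sqrt{(z-a)(z-b)},$$
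with $R(z)\sim z$ at infinity. In identities at finite $n$, these objects are taken at $y_n$. The measure $\nu=yF^y$ has density $|R(x)|/(2\pi x)$ on $[a,b]$, and
$$2\int\frac{\nu(dx)}{z-x}=V'(z)-\frac{R(z)}z.\tag{2.1}$$

For smooth $f$, define
$$P_f(x)=\frac1\pi\int_0^\pi f[x,x_\theta]\,d\theta,\qquad g_f=|R|\,P_f\,\mathbf 1_{[a,b]} .$$
Since $\pi^{-1}\int_0^\pi(z-x_\theta)^{-1}d\theta=1/R(z)$, a polynomial $f$ has $P_f=[f/R]_+$. Hence $RP_f=f+O(1)$ at infinity.

If $f(x_\theta)=\cos k\theta$ with $k\ge1$, the classical Chebyshev identities give $g_f(x_\theta)=\sin k\theta$ and $\mathcal Hg_f=f$ on $(a,b)$. Therefore, for every smooth $f$,
$$g_f(x_\theta)=\sum_{k\ge1}c_k\sin k\theta,\qquad \mathcal Hg_f=f-\frac{c_0}2\ \text{ on }(a,b),\qquad \frac1{2\pi}\int g_ff'=\frac14\sum_{k\ge1}kc_k^2.\tag{2.2}$$

**Lemma 2.1.** *Let Assumptions 2 and 3 hold, and put $\sigma^2=(2\pi)^{-1}\int gf'$. Then $\sigma^2>0$ and, for large $n$,*
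$$p\int f\,dF^{y_n}=-\frac n{2\pi}\int gV' .$$
*If $\beta_x=0$, or if (1.1) holds with $D\ge2$, then $\mu_n(f)=0$ and $\sigma_n(f)=\sigma$ for large $n$.*

*Proof.* By (2.1), $2\,\mathrm{p.v.}\int(u-x)^{-1}\nu(dx)=V'(u)$ on the support of $g$. This gives the displayed identity. Expanding $g(x_\theta)$ in a sine series shows that $g_f=g$. Thus $c_k$ is the integral of $g$ against a polynomial of degree $k-1$, and the remaining claims follow from (2.2). ∎

## 3. Proof of Theorem 1.1

Let $w(z)=z^{n-p}e^{-nz}$, and let $\mathcal V$ denote the Vandermonde determinant. The eigenvalues have density $Z_p^{-1}\mathcal V^2\prod_{j=1}^pw(\lambda_j)$ on $(0,\infty)^p$. Let $\mathsf p_k$ be the orthonormal polynomials for $w$, and put $\varphi_k=\sqrt w\,\mathsf p_k$. Laguerre's equation says that $u_k=\sqrt x\,\varphi_k$ satisfies
$$u_k''+Q_ku_k=0,\qquad Q_k=\frac{n(2k+n-p+1)}{2x}+\frac{1-(n-p)^2}{4x^2}-\frac{n^2}4.\tag{3.1}$$
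We write $z=x+iv$ and $\eta=|v|$.

### 3.1. Growth off the real axis

**Lemma 3.1.** *There are $c_0,\eta_0>0$ such that, for large $n$, $x\in\operatorname{supp}g$ and $\eta\le\eta_0$,*
$$|w(z)|\,|\mathsf p_p(z)|^2\ge c\,\eta^2e^{c_0n\eta}.$$

*Proof.* Choose a compact interval $J\subset(a_y,b_y)$ whose interior contains $\operatorname{supp}g$ and $\{|x-1-y|\le\sqrt{3y}\}$. On $J$, the function $n^{-2}Q_p$ converges in $C^1$ to $(b_y-x)(x-a_y)/(4x^2)>0$. The energy $\mathcal E=u_p^2+u_p'^2/Q_p$ therefore satisfies $|\mathcal E'|\le K\mathcal E$ on $J$.

By the three-term recurrence, the probability density $\varphi_p^2$ has mean $(n+p+1)/n\to1+y$ and variance $(pn+(p+1)(n+1))/n^2\to2y$. Chebyshev's inequality gives $\int_J\varphi_p^2\ge1/4$. Hence, on all of $J$,
$$c\le\mathcal E\le Kw\,(\mathsf p_p^2+n^{-2}\mathsf p_p'^2).\tag{3.2}$$

The zeros $x_j$ of $\mathsf p_p$ are real. Expanding $\prod_j((x-x_j)^2+\eta^2/4)$ and using the Cauchy–Schwarz inequality, we get
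$$|\mathsf p_p(x+i\eta/2)|^2\ge\mathsf p_p(x)^2+\frac{\eta^2}{4p}\,\mathsf p_p'(x)^2 .$$
Replacing $\eta/2$ by $\eta$ increases every factor of the product. It increases those with $|x-x_j|\le\eta$ by a factor of at least $8/5$. By Sturm comparison in (3.1), there are at least $cn\eta-1$ such zeros. Finally $|w(z)|\ge w(x)$, and (3.2) completes the proof. ∎

### 3.2. A Stein identity

For real smooth $h$, put
$$\Gamma(h)=\mathbb E\Big[\Big(S-\frac i{2\pi}\int gh'\Big)e^{i\operatorname{tr}h(B_n)}\Big].$$

**Lemma 3.2.** *Let $\chi$ be smooth and supported in $\{x\in\operatorname{supp}g,\ \eta\le\eta_0\}$. Suppose that $\chi=ge^{-ih}$ on $\mathbb R$ and $\bar\partial\chi=O(\eta^4)$. Then*
$$|\Gamma(h)|\le K\int|\bar\partial\chi(z)|\,\eta^{-4}e^{-c_0n\eta}\,d^2z,$$
*where $K$ does not depend on $h$ or $\chi$.*

*Proof.* Put $u=\chi/w$. For $p+1$ distinct positive numbers $\lambda_0,\dots,\lambda_p$, partial fractions and the Cauchy–Pompeiu formula give
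$$\Lambda:=-\frac1\pi\int\frac{\bar\partial u(z)\,d^2z}{\prod_{j=0}^p(z-\lambda_j)^2}=\sum_{l=0}^p\frac{u'(\lambda_l)-2u(\lambda_l)\sum_{j\ne l}(\lambda_l-\lambda_j)^{-1}}{\prod_{j\ne l}(\lambda_l-\lambda_j)^2}.\tag{3.3}$$
Let
$$d\mathsf m=\frac{\mathcal V(\lambda_0,\dots,\lambda_p)^2}{(p+1)Z_p}\prod_{j=0}^pw(\lambda_j)\,d\lambda_j .$$

Integrate $\Lambda\prod_je^{ih(\lambda_j)}$ against $\mathsf m$ over the symmetric set where all gaps exceed $\delta$. The $p+1$ summands of (3.3) contribute equally. In the summand $l=0$, the denominator cancels the factors of $\mathcal V^2$ that contain $\lambda_0$. On the real line,
$$uwe^{ih}=g,\qquad u'we^{ih}=g'-igh'+nV'g .$$
For fixed $n$, the truncated integrals in $\lambda_0$ are bounded uniformly in $\delta$ and the other variables. As $\delta\to0$ they converge to
$$\mathrm{p.v.}\!\int g(x)\Big(nV'(x)-ih'(x)-\sum_{j=1}^p\frac2{x-\lambda_j}\Big)dx=2\pi S-i\int gh',$$
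by Lemma 2.1. We obtain the exact identity
$$2\pi\,\Gamma(h)=\int\Lambda\prod_{j=0}^pe^{ih(\lambda_j)}\,d\mathsf m.\tag{3.4}$$

To bound it, evaluate the functions $1,\lambda,\dots,\lambda^{p-1},(z-\lambda)^{-1}$ at $\lambda_0,\dots,\lambda_p$. The determinant is $\pm\mathcal V/\prod_j(z-\lambda_j)$. By Andréief's identity, $\int\prod_j|z-\lambda_j|^{-2}d\mathsf m$ is then a ratio of Gram determinants. It equals the squared distance in $L^2(w)$ from $(z-\lambda)^{-1}$ to the polynomials of degree less than $p$.

The function
$$\frac1{z-\lambda}-\frac{\mathsf p_p(\lambda)}{\mathsf p_p(z)(z-\lambda)}$$
is such a polynomial, so the squared distance is at most $\eta^{-2}|\mathsf p_p(z)|^{-2}$. Insert the integral form of $\Lambda$ into (3.4) and apply Lemma 3.1. This bound also shows that $\Lambda$ is $\mathsf m$-integrable. ∎

### 3.3. Frequencies up to order $n$

Suppose that $5\le k\le n$, $1\le\ell\le n$ and
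$$\|f^{(j)}\|_\infty+\|g^{(j)}\|_\infty\le K_1^j\,j!\,\ell^{j-1}\qquad(1\le j\le k+1).\tag{3.5}$$
Put $\tilde f(z)=\sum_{j\le k}f^{(j)}(x)(iv)^j/j!$, and define $\tilde g$ in the same way. For $\eta\le\eta_1:=\min(\eta_0,1/(2K_1))/\ell$,
$$|\tilde g|\le K,\qquad|\operatorname{Im}\tilde f|\le2K_1\eta,\qquad|\bar\partial\tilde f|+|\bar\partial\tilde g|\le(k+1)K_1(K_1\ell\eta)^k .$$

Let $\vartheta$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Apply Lemma 3.2 to $\chi=\vartheta(v/\eta_1)\tilde ge^{-it\tilde f}$. If $|t|\le c_1n$ with $c_1=c_0/(4K_1)$, then $|e^{-it\tilde f}|\le e^{c_0n\eta/2}$. Maximizing $\eta^{k-4}e^{-c_0n\eta/2}$ gives
$$|\phi'(t)+\sigma^2t\phi(t)|=|\Gamma(tf)|\le\epsilon_n:=Kn^6\big\{(K\ell k/n)^{k-4}+e^{-cn/\ell}\big\}.$$
Solving the differential equation yields
$$|\phi(t)-e^{-\sigma^2t^2/2}|\le|t|\,\epsilon_n\qquad(|t|\le c_1n).\tag{3.6}$$

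For part (i), take $\ell=1$ and $k$ large but fixed. Then $\epsilon_n=O(n^{10-k})$. The same calculation, with $h$ in place of $tf$, gives
$$\Gamma(h)=O(n^{-\infty})\quad\text{uniformly for $h$ in bounded subsets of }C^\infty(J).\tag{3.7}$$

For part (ii), note that $f^{(j)}=\mathcal Hg^{(j)}$. The left side of (3.5) is therefore at most $K\|g^{(j+1)}\|_\infty$. Since $\ell_{j+1}^2\le(j+1)^2$, the bound in (3.5) holds for all $j<m_n$, with $\ell=n/m_n$ and a fixed $K_1$. Take $k=\lfloor\delta m_n\rfloor$ with $\delta$ small. As $m_n\ge\lfloor\sqrt n\rfloor$, we get $\epsilon_n=O(e^{-cm_n})$.

### 3.4. Large frequencies

**Lemma 3.3.** *For each $c_1>0$ there is $c>0$ such that $|\phi(t)|\le e^{-cn}$ for all $|t|\ge c_1n$ and large $n$.*

*Proof.* Put $\mathbf v=(\varphi_0,\dots,\varphi_{p-1})^\top$ and $M=\int e^{itf}\mathbf v\mathbf v^\top dx$. Andréief's identity gives $|\phi(t)|=|\det M|$, so $|\phi(t)|^2\le\exp(\operatorname{tr}M^*M-p)$. Moreover,
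$$p-\operatorname{tr}M^*M=\frac12\iint|e^{itf(x)}-e^{itf(x')}|^2\langle\mathbf v(x),\mathbf v(x')\rangle^2dx\,dx'.\tag{3.8}$$

Choose a compact interval $I\subset(a_y,b_y)$ on which $f'\ne0$. The Marčenko–Pastur theorem gives $\int_I|\mathbf v|^2\ge cn$. Multiplying (3.1) by $u_k$ times a cutoff and integrating by parts gives $\int_I|\mathbf v'|^2\le Kn^3$.

Divide $I$ into equal intervals $I_j$ of length $d\sim\delta/n$, and put $r_j=\int_{I_j}|\mathbf v|^2$. Call $I_j$ good if $\int_{I_j}|\mathbf v'|^2\le K_2n^2r_j$. For large $K_2$, the good intervals have $\sum r_j\ge cn$. On a good interval, the oscillation of $\mathbf v$ is at most $\sqrt{K_2}\,nd\sqrt{r_j/d}$. For small $\delta$, it follows that $\langle\mathbf v(x),\mathbf v(x')\rangle\ge r_j/(2d)$ there.

The image under $f$ of the uniform law on $I_j$ is, up to $O(1/n)$ in total variation, uniform on an interval of length at least $c/n$. Hence $|d^{-1}\int_{I_j}e^{itf}|\le1-c$. So (3.8) is at least $c\sum_{\rm good}r_j^2$, which is at least $cn$ by the Cauchy–Schwarz inequality. ∎

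Parts (i) and (ii) now follow from (3.6) and Lemmas 3.3 and 6.1, with $T=n^A$ and $T=e^{m_n}$ respectively.

For the last assertion, take $\ell_k=\min(k,(\log ek)^{1+\varepsilon/2})$. Then $\sum1/(k\ell_k)<\infty$. An infinite convolution of uniform densities of widths $\delta/(k\ell_k)$ has arbitrarily small support and the required derivative bounds (Hörmander, 1983, Theorem 1.3.5). For this sequence, $m_n\ge cn/(\log n)^{1+\varepsilon/2}$. ∎

## 4. Proof of Theorem 1.2

### 4.1. Tracial functions

For $E\in\mathbb C^{p\times n}$, let $\widehat E=\begin{pmatrix}0&E\\E^*&0\end{pmatrix}$. Call a smooth function $\Psi:\mathbb C^{p\times n}\to\mathbb R$ *tracial*, with constants $(K_l)_{l\ge0}$, if two conditions hold. First, $|\Psi|\le K_0n$. Second, for every $l\ge1$ and every $X$, the form $n^{l/2}\nabla^l\Psi(X)$ is an integral of forms
$$(E_1,\dots,E_l)\mapsto\operatorname{tr}\big(U_1\widehat E_{\iota(1)}\cdots U_l\widehat E_{\iota(l)}\big),\qquad\|U_j\|\le1,\quad\iota\text{ a permutation},\tag{4.1}$$
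against a complex measure of total variation at most $K_l$.

Partial derivatives of order $l\ge1$ of a tracial function are $O(n^{-l/2})$. Translates and averages of tracial functions are tracial. So is $X\mapsto\nabla\Psi(X)[E]$ when $\|E\|\le\sqrt n$. In each case the new constants depend only on the old ones.

If $f=\mathcal Hg$ or $f\in C_c^\infty(\mathbb R)$, then $S$ is tracial. Indeed, $f(x^2)=\int e^{iux}\alpha(u)\,du$ with $\alpha$ rapidly decreasing. Up to a constant, $S=\frac12\int\alpha(u)\operatorname{tr}e^{iu\widehat X/\sqrt n}\,du$, and Duhamel's formula gives (4.1).

Call a set $\Omega$ of matrix positions *admissible* if $\mathbf 1_\Omega(i,j)=\sum_ud_u\xi_u(i)\zeta_u(j)$, with $|\xi_u|,|\zeta_u|\le1$ and $\sum_u|d_u|\le K$.

**Proposition 4.1.** *Let $\Psi$ be tracial and $\Omega$ admissible. Let $X$ have i.i.d. entries of law $\mu$ on $\Omega$ and zeros elsewhere. The cumulants of $\Psi(X)$ satisfy $\kappa_k=O(n^{1-k/2})$ for $k\ge2$.*

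*If $\kappa_2\ge n^{-1/4}$, then for every integer $A\ge1$, large $n$ and $|t|\le n^{1/4}$,*
$$\mathbb Ee^{it\Psi(X)}=e^{\Pi(t)}+O(|t|n^{-A}),\qquad\Pi(t)=\sum_{k=1}^{4A+2}\frac{\kappa_k(it)^k}{k!},$$
*and $|e^{\Pi(t)}|\le e^{-\kappa_2t^2/4}$. These bounds are uniform over $\Psi$ and $\Omega$ with given constants.*

### 4.2. Comparison with Gaussian entries

**Lemma 4.2.** *Let Assumptions 2–4 and (1.1) hold, and fix $k\ge1$. Then $\mathbb ES^k=\mathbb E(\sigma Z)^k+O(n^{-\infty})$. Moreover, $\mathbb E\,\partial(S^k)=O(n^{-\infty})$ uniformly over partial derivatives $\partial$ of order between $1$ and $2D$.*

*Proof.* By (1.1) and (3.7),
$$\mathbb E\Big[(S-it\sigma^2)\exp\Big(itS+i\sum_{j=1}^Ds_j\operatorname{tr}B_n^j\Big)\Big]=O(n^{-\infty})$$
uniformly for $(t,s)\in[-1,1]^{D+1}$. Each derivative of the left side in $(t,s)$ is bounded by a power of $n$. Finite differences, with step a large negative power of $n$, therefore show that each derivative at the origin is $O(n^{-\infty})$.

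Thus, for every fixed monomial $Q$ in $\operatorname{tr}B_n,\dots,\operatorname{tr}B_n^D$ and every $j\ge0$,
$$\mathbb E[S^{j+1}Q]=j\sigma^2\,\mathbb E[S^{j-1}Q]+O(n^{-\infty}).$$
By induction,
$$\mathbb E[S^kQ]=\mathbb E(\sigma Z)^k\,\mathbb EQ+O(n^{-\infty}).\tag{4.2}$$

Gaussian integration by parts gives $\mathbb E\,\partial(S^k)=\mathbb E[S^kH]$, where $H$ is a centered Hermite polynomial of degree at most $2D$. Since $S$ is invariant under $X\mapsto UXU'$ for unitary $U,U'$, we may replace $H$ by its average $\bar H$ over these maps. The average is a symmetric polynomial of degree at most $D$ in the eigenvalues. It is therefore a combination of boundedly many monomials $Q$.

The coefficients of this combination are $O(n^D)$. To see this, note that $|\bar H|\le K(1+\|X\|)^{2D}$, and restrict to $B_n$ of rank at most $D$ with eigenvalues in $[0,1]$. The first $D$ power sums of $D$ variables are algebraically independent, so the bound passes to the coefficients. Now use (4.2) and $\mathbb E\bar H=0$. ∎

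**Lemma 4.3.** *Let Assumptions 1–3 and (1.1) hold. Let $k,A\ge1$ and $e_0\ge0$ be integers with $2D\ge e_0+6(A+k)$. Uniformly over partial derivatives $\partial$ of order $e_0$,*
$$\mathbb E\,\partial(S^k)=\mathbf 1_{\{e_0=0\}}\,\mathbb E(\sigma Z)^k+O(n^{-A}).$$

*Proof.* Put $F=\partial(S^k)$. It is a sum of boundedly many products of $k$ tracial functions. Let $\mu_0$ be the Gaussian law, and let $\mathbb E_s$ refer to i.i.d. entries of law $\mu_s=(1-s)\mu_0+s\mu$.

The $m$-th derivative of $\mathbb E_sF$ in $s$ is a sum over $m$ distinct positions, at which $\mu_s$ is replaced by $\mu-\mu_0$. Apply Lemma 6.3 to $(\mu-\mu_0)^{\otimes m}$ and $\mu_s^{\otimes m}$. The total error is $O(n^{2m+k-L/2})$, which is negligible for large $L$. The moments of $\mu$ and $\mu_0$ agree up to order two, so each position receives at least three derivatives.

Remove the distinctness condition by inclusion–exclusion. We are left with a bounded combination of sums
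$$\sum_{\alpha_1,\dots,\alpha_{m'}}\mathbb E_s\,\partial_{\alpha_1}^{e_1}\cdots\partial_{\alpha_{m'}}^{e_{m'}}F,\qquad e_l\ge3,\qquad e:=\sum_{l=1}^{m'}e_l\ge3m,\tag{4.3}$$
where $\partial_\alpha^{j}$ denotes a partial derivative of order $j$ at position $\alpha$. By Lemma 6.4(i), each sum is $O(n^{k+m'-e/2})$, hence $O(n^{k-e/6})$.

Expand $\mathbb E_sF$ at $s=0$, with remainder of order $m=2(A+k)$. The remainder is $O(n^{-A})$. So is every sum (4.3) with $e\ge6(A+k)$. The other sums are evaluated at $s=0$ and have $e+e_0\le2D$, so they are $O(n^{-\infty})$ by Lemma 4.2. That lemma also gives the constant term. ∎

### 4.3. Large frequencies

**Lemma 4.4.** *Let Assumptions 1–3 and (1.1) hold, and let $A\ge1$ be an integer. If $D$ is large in terms of $A$, then $\phi(t)=O(n^{-\infty})$ uniformly for $n^{1/4}\le|t|\le n^A$.*

*Proof.* Put $r=4A$ and $q=\lceil(|t|n^{-1/8})^{2/r}\rceil$. Then
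$$n^{1/(4r)}\le q\le\sqrt n,\qquad|t|q^{-r/2}\sim n^{1/8}.$$

*Step 1: the low Hoeffding components are negligible.* Let $S=\sum_US_U$ be the Hoeffding decomposition over sets $U$ of positions. The component $S_U(x_U)$ is the integral of $S$ against $\bigotimes_{\alpha\in U}(\delta_{x_\alpha}-\mu)$ on $U$, and against $\mu$ elsewhere.

For $1\le|U|\le r$, apply Lemma 6.3 with $L=2r+2$. The resulting polynomial has no constant term, so Lemma 4.3 with $k=1$ gives $\|S_U\|_{L^2}=O(n^{-r-1})$. There are $O(n^{2r})$ such sets. Since $\operatorname{Var}S\to\sigma^2$ by Lemma 4.3,
$$\sum_{|U|>r}\|S_U\|_{L^2}^2\to\sigma^2.\tag{4.4}$$

*Step 2: differencing.* Give position $(i,j)$ the colour $\iota(i)+\iota'(j)\bmod q$, where $\iota,\iota'$ are independent uniform permutations. Choose $r$ distinct colours at random, call their classes $\Omega_1,\dots,\Omega_r$, and let $\Omega_0$ be the remaining positions.

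Any $r+1$ given positions have distinct colours with probability $1-o(1)$. So a set $U$ with $|U|>r$ meets all of $\Omega_0,\dots,\Omega_r$ with probability at least $(1-o(1))q^{-r}$. By (4.4), we can fix a choice for which the sets meeting every class have $\sum\|S_U\|_{L^2}^2\ge cq^{-r}$. Fourier expansion modulo $q$ shows that $\Omega_0$ is admissible.

Write $X=X^0+\dots+X^r$ according to this partition. For $l\ge1$, let $\tilde X^l$ be an independent copy of $X^l$, and put $E_l=\tilde X^l-X^l$. Define
$$\Theta=\sum_{\epsilon\in\{0,1\}^r}(-1)^{r-|\epsilon|}S\Big(X+\sum_l\epsilon_lE_l\Big)=\int_{[0,1]^r}\nabla^rS\Big(X+\sum_ls_lE_l\Big)[E_1,\dots,E_r]\,ds .$$
Let $\mathbb E^0$ and $\operatorname{Var}^0$ act on $X^0$ only. Applying the Cauchy–Schwarz inequality $r$ times (Sah and Sawhney, 2022, Lemma 2.9) gives
$$|\phi(t)|^{2^r}\le\mathbb E\,|\mathbb E^0e^{it\Theta}|.\tag{4.5}$$
By orthogonality of the Hoeffding components,
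$$\mathbb E\operatorname{Var}^0\Theta=2^r\sum_{U\text{ meets every class}}\|S_U\|_{L^2}^2\ge cq^{-r}.\tag{4.6}$$

*Step 3: concentration of the conditional variance.* Up to permutations, each $X^l$ with $l\ge1$ is block diagonal, with blocks of side at most $\lceil n/q\rceil$. By Lemma 6.2(i),
$$\rho:=n^{-1/2}\sum_{l\ge1}(\|X^l\|+\|\tilde X^l\|)\prec q^{-1/2}.$$
Put $\Theta'=\nabla^rS(X^0)[E_1,\dots,E_r]$ and $\mathcal Q=\operatorname{Var}^0\Theta'$. As functions of $X^0$, both $\Theta/\rho^r$ and $(\Theta-\Theta')/\rho^{r+1}$ are tracial with fixed constants. The variance bound of Proposition 4.1 gives
$$\Big|\sqrt{\operatorname{Var}^0\Theta}-\sqrt{\mathcal Q}\Big|\prec q^{-(r+1)/2},\qquad\mathcal Q\le K\prod_{l=1}^r\frac{\|E_l\|^2}n.\tag{4.7}$$
The second bound holds for arbitrary matrices $E_l$. By (4.6) and the first bound, $\mathbb E\mathcal Q\ge cq^{-r}$.

Let $\mathcal Q_l=\mathbb E[\mathcal Q\mid E_1,\dots,E_l]$. This is a nonnegative quadratic form in the real coordinates of $E_l$, and its matrix is independent of $E_l$. By (4.7), that matrix has norm $\prec n^{-1}q^{1-r}$ and trace $\mathcal Q_{l-1}\prec q^{-r}$. Its Hilbert–Schmidt norm is therefore $\prec n^{-1/4}q^{-r}$.

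Lemma 6.2(ii) gives the same bound for $|\mathcal Q_l-\mathcal Q_{l-1}|$. Summing over $l$, we find that with probability $1-O(n^{-\infty})$,
$$\operatorname{Var}^0\Theta\ge cq^{-r},\qquad\rho^r\le n^{1/32}q^{-r/2}.$$

*Step 4: conclusion.* On this event, $\Psi=n^{-1/32}q^{r/2}\Theta$ is tracial with fixed constants, and $\operatorname{Var}^0\Psi\ge cn^{-1/16}$. Also $t\Theta=t'\Psi$ with $|t'|\sim n^{5/32}$. Proposition 4.1 gives $\mathbb E^0e^{it\Theta}=O(n^{-\infty})$, and (4.5) finishes the proof. ∎

### 4.4. Completion of the proof

Fix an integer $A\ge1$ and put $M=4A+2$. For $D$ large in terms of $A$, Lemma 4.3 shows that the first $M$ cumulants of $S$ equal those of $\sigma Z$ up to $O(n^{-A-M})$. Proposition 4.1 then gives
$$|\phi(t)-e^{-\sigma^2t^2/2}|\le K|t|n^{-A}\qquad(|t|\le n^{1/4}).$$
By Lemmas 2.1, 4.4 and 6.1 with $T=n^A$, we get $\Delta_n(f)=O(n^{1/4-A})$. Since $A$ is arbitrary, the theorem follows. ∎

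## 5. Proof of Theorem 1.3

Let $y_n\to y\in Y$. The extreme singular values converge and satisfy Gaussian concentration. So the spectrum leaves a fixed neighbourhood of $[a_y,b_y]$ with probability $O(e^{-cn})$. In Sections 5.1 and 5.2 we may therefore assume that $f\in C_c^\infty(\mathbb R)$.

### 5.1. The leading cumulants

Put $P=P_f$ and $\psi(x)=xP(x)$. For $e\in\{a,b\}$, put
$$T(e)=2eP(e)P'(e)+\tfrac12P(e)^2+\tfrac12(xP^2)[a,b].$$

**Lemma 5.1.** *The cumulants of $S$ satisfy $\kappa_2=\sigma_n^2(f)+O(n^{-1})$ and $\kappa_k=O(n^{2-k})$ for $k\ge3$. Moreover,*
$$\begin{aligned}
n\kappa_1&\to\gamma_1:=\tfrac1{16}\big(\psi'(a)+\psi'(b)-2\psi[a,b]\big),\\
n\kappa_3&\to\gamma_3:=\tfrac{\sqrt y}2\big(bP(b)^3-aP(a)^3\big),\\
n^2\kappa_4&\to\gamma_4:=\tfrac{3\sqrt y}2\big(bP(b)^2T(b)-aP(a)^2T(a)\big).
\end{aligned}$$

*Proof.* We first show that
$$V'(x)\psi(x)-2\int\psi[x,u]\,\nu(du)=f(x)+\mathrm{const}\qquad(x>0).\tag{5.1}$$
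For polynomial $f$, the left side is a polynomial. By (2.1) it equals $RP+O(1/x)=f+O(1)$ at infinity, which proves (5.1). The general case follows by approximation on compact sets.

Let $\mathbb E_h$ refer to the eigenvalue law tilted by $e^{\operatorname{tr}h(B_n)}$. Integration by parts along $(\psi(\lambda_j))_j$, together with (5.1), gives the loop equation
$$n\,\mathbb E_hG_n(f)=\mathbb E_hG_n^{\otimes2}(\psi[\cdot,\cdot])+\mathbb E_hG_n(\psi h')+n\int\psi h'\,d\nu .$$
Write $\kappa_k(\cdot,\dots,\cdot)$ for joint cumulants of $G_n$, and let $I=\{2,\dots,k\}$. Differentiating at $h=0$ gives
$$\begin{aligned}
n\kappa_k(f,f_I)={}&\Big(\kappa_{k+1}(\cdot,\cdot,f_I)+\sum_{I'\subset I}\kappa(\cdot,f_{I'})\otimes\kappa(\cdot,f_{I\setminus I'})\Big)(\psi[\cdot,\cdot])\\
&+\sum_{j\in I}\kappa_{k-1}(\psi f_j',f_{I\setminus j})+\mathbf 1_{\{k=2\}}\,n\int\psi f_2'\,d\nu .
\end{aligned}\tag{5.2}$$

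*Orders of magnitude.* Each bound below is multilinear in finitely many $C^r$ norms of the test functions. Such bounds can be inserted in (5.2) for two reasons. First, $\|\psi\|_{C^r}\le K\|f\|_{C^{r+1}}$. Second, $\psi[\cdot,\cdot]$ is a rapidly convergent sum of products on $[0,5]^2$, and the event $\|B_n\|>5$ contributes an exponentially small error.

Gaussian concentration gives $\kappa_k=O(1)$ for $k\ge2$. The bound $\sup_x|\mathbb EF^{B_n}(x)-F^{y_n}(x)|=O(n^{-1})$ for the empirical spectral distribution of a complex Wishart matrix (Götze and Tikhomirov, 2005) gives $\kappa_1=O(1)$. Then (5.2) gives $\kappa_1=O(n^{-1})$ and, with (2.2), the claim about $\kappa_2$.

If $\kappa_k=O(n^{-\min(j,k-2)})$ for all $k\ge2$, then (5.2) gives the same bound with $j+1$ in place of $j$. Hence $\kappa_k=O(n^{2-k})$. By these uniform bounds and density, it suffices to compute the limits for polynomial $f$.

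*Limits.* Let $\oint$ denote integration over a large circle, divided by $2\pi i$. Put $\omega=\frac12(RP)'$, so that $[\omega]_+=f'/2$. By (2.1), the limiting covariance with a polynomial $u$ is
$$C(u,f)=\int\psi u'\,d\nu=\oint u\,\omega .$$
In particular, $C(\psi[z,\cdot],f)=[\psi\omega]_+-\psi f'/2$.

For $u(x)=(z-x)^{-1}$, summing a geometric series in (2.2) gives $C(u,u)=y/R(z)^4$. So (5.2) with $k=1$ yields $\gamma_1=y\oint\psi/R^4$, which is the stated formula.

For $k=3$ it yields
$$\gamma_3=2\oint\omega\,\big([\psi\omega]_++\psi f'/2\big)=2\oint\psi\omega^2=\frac12\oint zP^3R'^2 .$$
The residues of $R'^2$ at $b$ and $a$ are $\sqrt y$ and $-\sqrt y$. This gives the second formula.

For $k=4$ it yields $\gamma_4=3\gamma_3(f,f,h)$, where $\gamma_3(\cdot,\cdot,\cdot)$ is the polarization of $\gamma_3$ and
$$h=\psi f'+2C(\psi[z,\cdot],f)=2[\psi\omega]_+ .$$
Finally,
$$P_h=[zP(RP)'/R]_+=zPP'+\tfrac12(xP^2)[z,a]+\tfrac12(xP^2)[z,b].$$
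Thus $P_h=T$ at both edges, which gives the third formula. ∎

### 5.2. From cumulants to the Kolmogorov distance

Let $Y'$ be the open set of $y\in Y$ at which $(\gamma_1,\gamma_3,\gamma_4)\ne0$. Suppose that $y\in Y'$, and put
$$\delta_n=\max\big(|\kappa_1|,\ |\kappa_2-\sigma_n^2|,\ |\kappa_3|,\ |\kappa_4|\big).$$
Then $\delta_n\to0$ and $\delta_n\ge cn^{-2}$. By Proposition 4.1 and Lemma 5.1, uniformly for $|t|\le1$,
$$e^{\sigma_n^2t^2/2}\phi(t)-1=\kappa_1it+(\kappa_2-\sigma_n^2)\frac{(it)^2}2+\kappa_3\frac{(it)^3}6+\kappa_4\frac{(it)^4}{24}+o(\delta_n).$$

Integrate this against four fixed functions in $C_c^\infty(-1,1)$ that are dual to $t,t^2,t^3,t^4$. Each integral of the left side has the form $\mathbb EH_n(S)-\mathbb EH_n(\sigma_nZ)$ with $\|H_n'\|_{L^1}\le K$. It is therefore $O(\Delta_n(f))$. Hence $\delta_n\le K\Delta_n(f)$, and alternative (ii) holds whenever $Y'$ is nonempty.

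### 5.3. The case where all three limits vanish

Suppose that $Y'$ is empty, and put $s=\sqrt y$. Differentiating $P=[f/R]_+$ in the endpoints gives
$$\partial_aP(x)=\tfrac12P[x,a],\qquad\partial_bP(x)=\tfrac12P[x,b].\tag{5.3}$$
These identities extend to smooth $f$ by approximation. Since $da/ds=-2\sqrt a$ and $db/ds=2\sqrt b$,
$$\frac d{ds}P(a)=-3\sqrt a\,P'(a)+\sqrt b\,P[a,b],\qquad\frac d{ds}P(b)=3\sqrt b\,P'(b)-\sqrt a\,P[a,b].\tag{5.4}$$

We claim that $P(a)=P(b)=0$ throughout $Y$. Otherwise, since $\gamma_3=0$, there is an interval on which $P(a)\ne0$ and $P(b)/P(a)=\tau^2$, where $\tau=(a/b)^{1/6}$. Put
$$\xi=\frac{aP'(a)}{P(a)},\qquad\zeta=\frac{bP'(b)}{P(a)},\qquad d=1+\tau^2+\tau^4 .$$
The equations $\gamma_1=0$ and $\gamma_4=0$ become
$$\xi+\zeta=-(1+\tau^2)\Big(1-\frac{2\tau^2}d\Big),\qquad4(\zeta-\xi)=(1-\tau^2)\Big(1-\frac{\tau^2}d\Big).\tag{5.5}$$
By (5.4), the logarithmic derivative of $bP(b)^3=aP(a)^3$ gives
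$$3\xi+3\tau\zeta+\frac23(1+\tau^3)+\frac{\tau^3+\tau^4}d=0.\tag{5.6}$$

By (5.5), $\xi$ and $\zeta$ are rational functions of $\tau$. Thus (5.6), which holds on an interval, is an identity of rational functions. At $\tau=0$, however, (5.5) gives $\xi=-5/8$, whereas (5.6) gives $\xi=-2/9$. This contradiction proves the claim.

For $a<x<b$, (5.3) now gives
$$\partial_ag_f(x)=\frac{|R(x)|P(a)}{2(a-x)}=0,\qquad\partial_bg_f(x)=\frac{|R(x)|P(b)}{2(b-x)}=0 .$$
So $g_f(x)$ does not depend on $y\in Y$ while $x$ stays inside the bulk. If $x$ is an edge for some ratio in $Y$, letting $y$ decrease to that ratio shows that $g_f(x)=0$.

Hence $g=g_f$ is a single smooth function, supported in the compact set $\bigcap_{y\in Y}(a_y,b_y)$. By (2.2), $f=\mathcal Hg+\mathrm{const}$ on $\mathcal U$, and $g\ne0$ because $f$ is nonconstant. Theorem 1.1 gives the rate in alternative (i). The two alternatives exclude each other because their rates do.

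Finally, let $f$ be analytic on $\mathcal U$. In case (i), the analytic function $P$ would vanish on an interval next to $b$, which forces $g=0$. So $Y'$ is nonempty. The $\gamma_j$ are analytic in $y$, so $Y\setminus Y'$ is discrete. ∎

## 6. Useful lemmas

**Lemma 6.1** (Esseen's inequality). *If $\xi$ has characteristic function $\phi$, then for all $\sigma,T>0$,*
$$\sup_x|\mathbb P(\xi\le x)-\mathbb P(\sigma Z\le x)|\le K\int_{-T}^T|\phi(t)-e^{-\sigma^2t^2/2}|\frac{dt}{|t|}+\frac K{\sigma T}.$$

**Lemma 6.2.** *Let a matrix $\Xi$ have i.i.d. centered complex entries with all moments, and fix $k\ge2$.*

*(i) If both sides of $\Xi$ are at most $m$, then $\mathbb E\|\Xi\|^k\le Km^{k/2}$.*

*(ii) If $Q$ is a real quadratic form in the real and imaginary parts of the entries, then $\|Q(\Xi)-\mathbb EQ(\Xi)\|_{L^k}\le K\|Q\|_{\rm HS}$.*

*Proof.* Part (i) follows from Seginer (2000), who bounds $\mathbb E\|\Xi\|^k$ by the corresponding moments of the largest row and column norms.

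For (ii), Burkholder's inequality gives $\|\sum d_j\|_{L^k}^2\le K\sum\|d_j\|_{L^k}^2$ for martingale differences. Apply it to the martingale that reveals one entry at a time. Then apply it again to the linear form in the earlier entries that appears in each difference. ∎

For a signed measure $\tau$ on $\mathbb R^d$ with all moments, let $\hat\tau$ be its formal moment generating series.

**Lemma 6.3.** *Let $\tau$ be such a measure, and let $\varpi$ be a probability measure with all moments. Let $\mathcal P$ be the part of degree less than $L$ of the series $\hat\tau/\hat\varpi$. Then, for smooth $F$,*
$$\Big|\int F\,d\tau-\int\mathcal P(\partial)F\,d\varpi\Big|\le C\sup|\nabla^LF| .$$
*Here $C$ and the coefficients of $\mathcal P$ are at most $K\int(1+|x|)^Ld|\tau|$ in modulus, with $K$ depending only on $d$, $L$ and a bound for $\int|x|^Ld\varpi$.*

*Proof.* For polynomials, $\int F\,d\tau=(\hat\tau(\partial)F)(0)$. So the two integrals agree when $F$ has degree less than $L$. In general, subtract the Taylor polynomial of $F$ at the origin. The derivatives of order $j<L$ of the remainder are at most $K|x|^{L-j}\sup|\nabla^LF|$. ∎

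Let $\Psi_1,\dots,\Psi_k$ be tracial and let $\Omega$ be admissible. A *diagram* is a sum
$$W=\sum_{\alpha_1,\dots,\alpha_m\in\Omega}\ \prod_{v=1}^k(\partial^{(v)}\Psi_v)(X_v).$$
Here each $\partial^{(v)}$ is a product of partial derivatives at the positions $\alpha_1,\dots,\alpha_m$, and every position is used. Let $e$ be the total order of the derivatives.

The diagram is *grown* if it arises from one undifferentiated factor in $m$ steps of the following kind. Step $l$ differentiates at least one existing factor at $\alpha_l$. It also adds at least one new factor, and differentiates each new factor at $\alpha_l$.

**Lemma 6.4.** *Uniformly in $X_1,\dots,X_k$:*

*(i) every diagram satisfies $|W|\le Kn^{k+m-e/2}$;*

*(ii) every grown diagram with $k\ge2$ satisfies $|W|\le Kn^{1-k/2}$.*

Graph sums of the kind used here were studied by Mingo and Speicher (2012). The exponent in (ii) also occurs in the cumulant bounds of Bao and George (2024). We give a direct proof.

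*Proof.* Put $N=p+n$. For a multigraph $\mathcal G$ without isolated vertices, let
$$\mathsf s(\mathcal G)=\sup\Big|\sum_{(i_u)}\ \prod_{\text{edges }\epsilon=uu'}U_\epsilon(i_u,i_{u'})\Big| .$$
The sum runs over labellings of the vertices by $1,\dots,N$, and the supremum over contractions $U_\epsilon$. A single loop has $\mathsf s=N$. None of the following operations increases $\mathsf s$:

- subdividing an edge, since products of contractions are contractions;
- repeating an edge, since the same holds for Schur products;
- adding a loop at a vertex, since its diagonal can be absorbed in an incident edge;
- identifying two vertices, since $\mathbf 1_{\{i=j\}}=\mathbb E\varepsilon_i\varepsilon_j$ for independent random signs.

Conversely, identifying two vertices $u,u'$ reduces $\mathsf s$ by a factor of at most $N$. To see this, split the sum according to $i_u-i_{u'}\bmod N$ and absorb the shift in the incident edges.

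A coordinate direction $E$ at position $(i,j)$ has $\widehat E=\zeta\mathbf e_i\mathbf e_{p+j}^*+\bar\zeta\mathbf e_{p+j}\mathbf e_i^*$ with $|\zeta|=1$. Insert this in (4.1). Each differentiated factor becomes a cyclic word in the positions. Apart from the undifferentiated factors, $W$ is then $n^{-e/2}$ times a bounded combination of graph sums. The graphs have two vertices for each position and one edge for each matrix $U_j$. By admissibility, the restriction to $\Omega$ is absorbed in the edges.

For (i), identify the two vertices of every position, at cost $N^m$. The resulting graph arises by identifying vertices in a disjoint union of cycles, one for each differentiated factor. Each cycle, and each undifferentiated factor, contributes $O(n)$.

For (ii), let step $l$ add $k_l$ factors and $e_l\ge k_l+1$ derivatives. Let $\mathcal G_l$ be the graph obtained by deleting $\alpha_{l+1},\dots,\alpha_m$ from the words.

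The graph $\mathcal G_1$ has two vertices. If they are adjacent, then $\mathsf s(\mathcal G_1)\le N$. If not, every word has length at least two, so $e_1\ge2(k_1+1)$, while $\mathsf s(\mathcal G_1)\le N^2$. In both cases,
$$n^{-e_1/2}\,\mathsf s(\mathcal G_1)\le Kn^{1-(k_1+1)/2}.$$

Now let $l\ge2$. If $e_l=k_l+1$, then $\mathcal G_l$ arises by subdividing an edge of $\mathcal G_{l-1}$ twice and repeating the middle edge. Hence $\mathsf s(\mathcal G_l)\le\mathsf s(\mathcal G_{l-1})$.

If $e_l\ge k_l+2$, identify the two new vertices. The result arises from $\mathcal G_{l-1}$ by subdivisions, identifications and added loops, so $\mathsf s(\mathcal G_l)\le N\mathsf s(\mathcal G_{l-1})$. In both cases, after including $n^{-e_l/2}$, step $l$ contributes a factor $O(n^{-k_l/2})$. Multiplying over $l$ proves (ii). ∎

## Appendix. Proof of Proposition 4.1

The argument is an expansion of Stein type; compare Barbour (1986). Put $M=4A+2$ and let $L$ be large. Let $h(x)$ be either $e^{itx}$ with $|t|\le n^{1/4}$, or $x^j$ with $j<M$.

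A *term of order $k$* is the expectation of
$$F=W(X_1,\dots,X_k)\,h^{(k-1)}(\Psi(X_0)),$$
where $W$ is a grown diagram with $k$ factors $\Psi$. Here $X_0,\dots,X_k$ are copies of $X$, coupled so that the vectors of their entries at the positions of $\Omega$ are i.i.d. with some law $\varpi_1$. For example, $\mathbb E[\Psi h(\Psi)]$ is a term of order one.

Consider a term of order $k\le M$. Let $\varpi_0$ be obtained from $\varpi_1$ by making coordinate $0$ independent of the others. Put $\varpi_s=(1-s)\varpi_0+s\varpi_1$, with expectation $\mathbb E_s$. Differentiate in $s$, and apply Lemma 6.3 to $\varpi_1-\varpi_0$ and $\varpi_s$. This gives
$$\mathbb E_1F=\mathbb EW\cdot\mathbb Eh^{(k-1)}(\Psi)+\int_0^1\sum_{\alpha\in\Omega}\mathbb E_s[\mathcal P_s(\partial_\alpha)F]\,ds+O(n^{K_M-L/4}).$$
The exponent $K_M$ does not depend on $L$, because each further derivative of $F$ gains a factor of at least $n^{-1/4}$. The coefficients of $\mathcal P_s$ are bounded uniformly over couplings, since every marginal is $\mu$.

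The series $\hat\varpi_1-\hat\varpi_0$ vanishes when the variables of coordinate $0$ vanish, and also when all the other variables vanish. So each monomial of $\mathcal P_s$ differentiates both $W$ and $h^{(k-1)}(\Psi(X_0))$. By the chain rule, the integral is a bounded combination of terms of higher order, whose new factors are evaluated at $X_0$.

After at most $M$ rounds we obtain
$$\mathbb E[\Psi h(\Psi)]=\sum_{k=1}^Mq_k\,\mathbb Eh^{(k-1)}(\Psi)+\mathcal R+O(n^{K_M-L/4}),\tag{A.1}$$
where $\mathcal R$ is a bounded combination of terms of order greater than $M$. The numbers $q_k$ do not depend on $h$. By Lemma 6.4(ii), $q_k=O(n^{1-k/2})$ for $k\ge2$.

For $h=x^j$ with $j<M$ we have $\mathcal R=0$, and (A.1) is a triangular system for the $q_k$ with coefficients $O(n^M)$. By the moment–cumulant recursion, the numbers $\kappa_k/(k-1)!$ solve this system without error. Taking $L$ large gives
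$$q_k=\frac{\kappa_k}{(k-1)!}+O(n^{-A-M}).$$
This proves the cumulant bounds.

For $h=e^{itx}$, Lemma 6.4(ii) gives
$$|\mathcal R|\le K\max_{k>M}n^{1-k/2}n^{(k-1)/4}=Kn^{-A}.$$
So the characteristic function $\phi_\Psi$ satisfies $\phi_\Psi'=\Pi'\phi_\Psi+O(n^{-A})$ for $|t|\le n^{1/4}$. In this range,
$$\operatorname{Re}\Pi'(t)=-t\big(\kappa_2+O(n^{-1/2})\big).$$
If $\kappa_2\ge n^{-1/4}$, then $\operatorname{Re}\Pi$ decreases in $|t|$ and is at most $-\kappa_2t^2/4$. Solving the differential equation completes the proof. ∎
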